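\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\perr}{\textsf{proj-err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mix}[1]{\|#1\|_{\mathrm{mix}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{\sffamily One-Pass Matrix Sketching with Second-Order Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequent Directions and its variant $\alpha$-FD summarize a stream of $d$-dimensional rows in $O(d\ell)$ words, and return a rank-$k$ projection with error ratio $1+O(k/\ell)$. This rate is optimal on flat spectra. We show that spectral decay permits a faster one. In one pass and $O(d\ell)$ words we obtain the ratio $1+O(k\gamma/\ell+k\sqrt{\gamma/(d\ell)})$, where $\gamma=\sigma_{\ell+1}^2/\sigma_k^2\le1$. No gap between $\sigma_k$ and $\sigma_{k+1}$ is needed. For $\eps\ge k/d$, the ratio $1+\eps$ therefore costs $O(dk+d\sqrt{k\rho/\eps})$ words, where $\rho=\|A-A_k\|_F^2/\sigma_k^2$; the earlier bound was $O(dk/\eps)$. The same sketch reduces the error bound along any fixed direction by a factor of order $\sqrt d$, and it keeps the guarantees of Frequent Directions with probability one.

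We prove that both improvements are optimal up to constants and the word size. We also prove that no deterministic algorithm achieves the new projection rate.
\end{abstract}

\section{Introduction}

When the rows of an $n\times d$ matrix $A$ arrive in a stream, there is often no room for $A$ or even for $A^TA$. A sketch stands in for them. It should tell us how much variance $\|Ax\|^2$ lies along a direction $x$, and which $k$-dimensional subspace captures the most variance.

The standard solution is Liberty's Frequent Directions (FD)~\cite{Lib,GP,GLPW}. Desai, Ghashami and Phillips~\cite{DGP} introduced $\alpha$-FD, which shrinks only an $\alpha$ fraction of the singular values and was markedly more accurate in their experiments. Their main theorem says that its $\ell\times d$ output $B$ satisfies, for $k<\alpha\ell$ and all unit $x$,
\begin{equation}\label{eq:old}
0\le\|Ax\|^2-\|Bx\|^2\le\frac{\|A-A_k\|_F^2}{\alpha\ell-k},
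\qquad
\frac{\|A-\pi_{B_k}(A)\|_F^2}{\|A-A_k\|_F^2}\le1+\frac{k}{\alpha\ell-k}.
\end{equation}
Here $A_k$ is the best rank-$k$ approximation of $A$, and $\pi_{B_k}$ projects onto the top $k$ right singular vectors of $B$. The strongest case, $\alpha=1$, is FD itself.

Over all matrices and all directions, both rates are optimal~\cite{Woo,GLPW}. But the hard instances for projection have about $\ell$ singular values comparable to $\sigma_k$, whereas every dataset in~\cite{DGP} has numeric rank $\|A\|_F^2/\|A\|_2^2$ below $15$. This leaves a question: what is the best accuracy that one pass and $O(d\ell)$ words can give when the spectrum decays, or when the direction is fixed? We determine both rates, and both are polynomially better than~\eqref{eq:old}.

\subsection{Notation and Error Measures}

Write $C=A^TA$, with eigenvalues $\lambda_j=\sigma_j^2$ in decreasing order, and $T_k=\|A-A_k\|_F^2=\sum_{j>k}\lambda_j$. For symmetric $M$, let $\Lambda_k(M)$ be the sum of its $k$ largest eigenvalues. We use $\ip MN=\tr(M^TN)$, $\sym(M)=(M+M^T)/2$, the pseudoinverse $M^\dagger$, and the nuclear norm $\|M\|_*$. All implied constants are absolute. The stream is arbitrary, but independent of the algorithm's random choices. Upper bounds count real words and arithmetic operations, as in~\cite{DGP}. Lower bounds count bits.

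\paragraph{Projection error.}
Assume $T_k>0$. For an orthogonal projection $P$ of rank $k$, define
\[
\exc(P)=\Lambda_k(C)-\ip CP,\qquad
\perr(P)=\frac{\|A-AP\|_F^2}{T_k}=1+\frac{\exc(P)}{T_k}.
\]

\paragraph{Decay.}
For $k<\ell<d$, our bounds involve three quantities, none of which the algorithm needs to know:
\[
\gamma=\frac{\lambda_{\ell+1}}{\lambda_k},\qquad
\rho(A)=\frac{T_k}{\lambda_k},\qquad
\Gamma=\Big(\frac1\ell\sum_{j>\ell}\lambda_j^2\Big)^{1/2}.
\]
For $k=1$, $\rho(A)$ is the numeric rank minus one. Since $\lambda_{\ell+1}\le T_k/(\ell-k)$,
\begin{equation}\label{eq:decay}
\gamma\le\frac{\rho(A)}{\ell-k},\qquad
\Gamma^2\le\frac{\gamma\lambda_kT_k}{\ell},\qquad
\Gamma\le\frac{T_k}{\ell-k},\qquad
\frac{\Gamma}{\sqrt d}\le\frac{\lambda_{\ell+1}}{\sqrt\ell}.
\end{equation}
The optimal value of $\perr-1$ on matrices with $\rho(A)\le\rho$ will be of order
\[
\Phi(\rho)=\frac{k\bar\rho}{\ell^2}+\frac{\min(k,\bar\rho)\sqrt{k+\bar\rho}}{\ell\sqrt d},
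\qquad\text{where }\bar\rho=\min(\rho,\ell).
\]

\subsection{Frequent Items and Intuition}

A covariance error of norm $\Delta$ harms a projection in two ways. It tilts a leading eigenvector towards the tail by an angle of about $\Delta/\lambda_k$, which costs only $\Delta^2/\lambda_k$. It also misranks directions whose variances are nearly tied, which costs $\Delta$. When $\lambda_k\gg\Delta$, only this second effect keeps~\eqref{eq:old} at first order in $1/\ell$.

FD is modeled on the Misra--Gries summary for frequent items, where one could try to break ties with an additional count-sketch. There a counter costs as much as a stored item, so only about $\ell$ counters are affordable. For matrices, a stored direction costs $d$ words. The memory for $\ell$ directions thus pays for $d\ell$ scalar counters, and these resolve ties $\sqrt d$ times more finely.

\subsection{Contributions}

We give a one-pass algorithm, \emph{Probed FD}, which uses $O(d\ell)$ words and $O(d\ell+d\log^4d)$ time per row at constant failure probability (Theorem~\ref{thm:main}). It achieves $\perr\le1+O(\Phi(\rho(A)))$. For fixed $k$ and $\rho(A)$, this replaces the rate $1/\ell$ by $1/\ell^2+1/(\ell\sqrt d)$. Along any fixed direction its error is $O(\Gamma/\sqrt d)$.

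We prove matching lower bounds. The rate $\Phi$ is optimal jointly in $d,k,\ell$ and $\rho\ge2$, while deterministic algorithms cannot beat $k/\ell$ once $\rho\ge k$ (Theorem~\ref{thm:proj}). The directional error is optimal for every upper envelope on the spectrum (Theorem~\ref{thm:dir}).

The gains are asymptotic. The memory exceeds that of FD by a constant factor that we have not optimized, and we report no experiments. The improved directional bound holds for each $x$ with high probability; for all $x$ at once we retain the bound of FD.

\section{Known Matrix Sketching Algorithms}

\begin{table}[h]
\centering
\begin{tabular}{|r||c|c|}
\hline
 & error along a fixed $x$ & $\perr-1$\\ \hline
$\alpha$-FD \cite{DGP} & $T_k/(\alpha\ell-k)$ & $k/(\alpha\ell-k)$\\
FD \cite{GLPW} & $T_k/(\ell-k)$ & $k/(\ell-k)$\\
Random projection & $O(\|Ax\|^2/\sqrt\ell)$ & --\\
Three sketches \cite{BWZ} & -- & $O(k/\ell)$\\ \hline
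Probed FD & $O(\Gamma/\sqrt d)$ & $O\big(\frac k\ell(\gamma+\sqrt{\gamma\ell/d})\big)$\\ \hline
\end{tabular}
\caption{One-pass bounds with $O(d\ell)$ words and constant failure probability. The method of~\cite{BWZ} uses $\mathrm{poly}(\ell)$ further words.}
\end{table}

\paragraph{Iterative sketches.}
Robust FD~\cite{Luo} halves the covariance error of FD, and Huang~\cite{Hua} gives faster algorithms with the same error rates. Price and Xun~\cite{PX} approximate the top eigenvector in near-linear space when $\lambda_1/\lambda_2$ is at least of order $\log n\log d$. Their accuracy is set by that ratio and does not improve with memory.

We use the following form of the FD guarantee~\cite{GLPW}. Fast FD with $4\ell$ rows takes $O(d\ell)$ amortized time per row. It maintains a matrix $B$ and its total shrinkage $\Delta_0$, and for all $k<2\ell$,
\begin{equation}\label{eq:fd}
0\preceq C-B^TB\preceq\Delta_0I,\qquad\Delta_0\le T_k/(2\ell-k).
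\end{equation}

\paragraph{Projection sketches.}
A low-rank approximation can be recovered from one random sketch on each side of a matrix~\cite{WLRT,CW,TYUC17}. A third sketch can be used to fit a small core matrix~\cite{BWZ,TYUC19}; our projection step is of this kind. Power iteration yields bounds with decay factors such as $\gamma$~\cite{Gu}, but it needs several passes. Chang and Yang~\cite{CY} imitate it in one pass. The leading term of their Frobenius bound is still of first order in the inverse sketch sizes. We know of no earlier one-pass guarantee with the projection rate of Theorem~\ref{thm:main}.

\paragraph{Hashing sketches.}
Inner products with $C$ can be estimated from scalar counters~\cite{AMS,Pag}, with error proportional to $\|C\|_F$. Removing a low-rank part before estimating the remainder is the idea behind Hutch++~\cite{MMMW}, and our directional estimate is a direct combination of these two ideas. Andoni et al.~\cite{ACK} study fixed-direction queries under relative error.

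\section{A New Matrix Sketching Algorithm}

In the spirit of~\cite{GLPW,DGP}, we first isolate what the analysis needs. A \emph{base sketch} with error $\Delta$ is a symmetric matrix $Y$, stored in factored form, whose residual is $E=C-Y$ and which has the following properties.
\begin{itemize}
\item Property 1: $\operatorname{rank}(Y)\le64\ell$.
\item Property 2: $\|E\|_2\le\Delta$.
\item Property 3: $\|E\|_F^2\le\ell\Delta^2$.
\end{itemize}
For $\alpha$-FD, the matrix $Y=B^TB$ satisfies $0\preceq E\preceq\Delta I$ and $\tr E=\alpha\ell\Delta$, with $\Delta\le T_k/(\alpha\ell-k)$~\cite{DGP}. It is therefore a base sketch, and Lemmas~\ref{lem:dir}--\ref{lem:ritz} below apply to it unchanged. To obtain bounds in terms of $\gamma$ and $\Gamma$, we use a base sketch whose error bound can be much smaller.

In this section we assume that $32\ell\le d$ and that $d$ exceeds a large constant. Otherwise $C$ can be stored exactly within the stated resources.

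\subsection{A Gaussian Base Sketch}

We apply the two-sided sketch of~\cite{CW,TYUC17} to $C$. Draw independent standard Gaussian matrices $\Omega\in\R^{d\times32\ell}$ and $\Psi\in\R^{512\ell\times d}$. Maintain $C\Omega$ and $\Psi C$, at a cost of $O(d\ell)$ per row. At the end, use $C\Omega$ to choose a matrix $Q$ with $32\ell$ orthonormal columns whose range contains that of $C\Omega$, and set
\[
Y=\sym\big(Q(\Psi Q)^\dagger\Psi C\big).
\]

\begin{lemma}\label{lem:base}
With probability at least $1-6e^{-4\ell}$, $Y$ is a base sketch with $\Delta=25\Gamma$.
\end{lemma}

The proof uses the standard arguments of~\cite{HMT,TYUC17} and is in Appendix~\ref{app:base}.

\subsection{Probing the Residual}

A \emph{probe} is a pair $g,g'\in\{\pm1\}^d$ together with a counter holding $g^TCg'$. To update $d\ell$ probes quickly, we draw them from randomized Hadamard transforms~\cite{AC}.

Let $\bar d=2^{\lceil\log_2d\rceil}$, and let $H$ consist of the first $d$ rows of the $\pm1$ Walsh--Hadamard matrix of order $\bar d$. Thus $HH^T=\bar dI$. Given $\delta\in[e^{-\ell},1/6]$, set
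\[
p=4\log_2\bar d,\qquad L=\lceil8\ln(2/\delta)\rceil,\qquad K=L\lceil p^3/L\rceil.
\]
There are $K$ independent \emph{groups}, drawn independently of $Y$. Each group has two independent sign vectors $\zeta,\zeta'$, each with $p$-wise independent uniform entries. Let $g_u$ be column $u$ of $\operatorname{diag}(\zeta)H$, and $g'_v$ column $v$ of $\operatorname{diag}(\zeta')H$. The probes of the group are $(g_u,g'_v)$ for $\lceil d\ell/K\rceil$ independent uniform pairs $(u,v)\in[\bar d]^2$. The total number $m$ of probes satisfies $d\ell\le m=O(d\ell)$.

A row $a$ adds $\ip ga\ip{g'}a$ to each counter. A sign vector is stored as a random polynomial of degree less than $p$ over the field with $\bar d$ elements, so the seeds take $O(Kp)=O(d\ell)$ words. For each row, each group regenerates its signs and performs two fast transforms. The time per row is $O(m+Kd\log d)$.

Subtracting $g^TYg'$ from a counter gives $g^TEg'$. We estimate $E$ by
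\[
\hat E=\sym\Big(\frac1m\sum_{(g,g')}(g^TEg')\,gg'^T\Big).
\]
Two facts drive the analysis. First, $g_ug_u^T$ and $g'_vg_v'^T$ average to $I$. So for every choice of signs and every matrix $M$,
\begin{equation}\label{eq:mean}
\E_{u,v}\big[(g_u^TMg'_v)\,g_ug_v'^T\big]=M,\qquad
\E_{u,v}(g_u^TMg'_v)^2=\|M\|_F^2.
\end{equation}
Second, a $4$-wise independent sign vector satisfies $\E\ip gx^2\ip gy^2\le3\|x\|^2\|y\|^2$. Hence $\E(g^TMg')^4\le3\E\|Mg'\|^4\le9\|M\|_F^4$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\E\big[(g^TEg')^2(g^TMg')^2\big]\le9\|E\|_F^2\|M\|_F^2.
\end{equation}

\paragraph{One direction.}
Split the groups into $L$ equal bundles. Let $\hat E_1,\dots,\hat E_L$ be the estimates formed by averaging within each bundle, and define
\[
f_0(x)=x^TYx+\operatorname{median}_i\,x^T\hat E_ix.
\]

\begin{lemma}\label{lem:dir}
Fix a base sketch and a unit vector $x$. With probability at least $1-\delta/2$, we have $|f_0(x)-\|Ax\|^2|\le6\Delta\sqrt{L/d}$.
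\end{lemma}
\begin{proof}
Given the signs, the terms $(g^TEg')\ip gx\ip{g'}x$ are independent, and by~\eqref{eq:mean} each has mean $x^TEx$. They are therefore uncorrelated unconditionally. By~\eqref{eq:var} with $M=xx^T$ and Property 3, the variance of $x^T\hat E_ix$ is at most $9\ell\Delta^2L/m\le9\Delta^2L/d$. By Chebyshev's inequality, a bundle errs by more than $6\Delta\sqrt{L/d}$ with probability at most $1/4$. The bundles are independent, so at least half of them err with probability at most $e^{-L/8}\le\delta/2$.
\end{proof}

\paragraph{A subspace.}
To rank candidate directions we need accuracy on their whole span. Summing the variances of the entries would lose a factor $r$ on an $r$-dimensional subspace. The next lemma, proved in Appendix~\ref{app:sub}, loses only $\sqrt r$.

\begin{lemma}\label{lem:sub}
Fix a base sketch and a matrix $X$ with $r\le64\ell$ orthonormal columns. With probability at least $0.95$, we have $\|X^T(\hat E-E)X\|_2=O(\Delta\sqrt{r/d})$.
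\end{lemma}

\subsection{Choosing the Projection}

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $Y$. Given $k<\ell$, proceed as follows.
\begin{enumerate}
\item If $\mu_k>0$, let $r$ be the number of eigenvalues larger than $\mu_k/2$. Otherwise let $r=k$.
\item Let $X\in\R^{d\times r}$ hold the top $r$ eigenvectors of $Y$.
\item Let $U\in\R^{r\times k}$ hold the top $k$ eigenvectors of $X^T(Y+\hat E)X$. Set $P_1=XUU^TX^T$.
\end{enumerate}
Note that $k\le r\le64\ell$ and that $X$ does not depend on the probes. The first step of the following proof is a quadratic residual bound of a classical type~\cite{Mat}. Enlarging $k$ to $r$ supplies the separation that such bounds require.

\begin{lemma}\label{lem:ritz}
Fix a base sketch and write $\rho=\rho(A)$. With probability at least $0.95$,
\[
\exc(P_1)=O\bigg(\frac{k\Delta^2}{\lambda_k}+\Delta\min(k,\rho)\sqrt{\frac{k+\rho}{d}}\bigg).
\]
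\end{lemma}
\begin{proof}
Split $C$ into blocks $C_{11},C_{12},C_{22}$ along the range of $X$ and its complement. Since $Y$ is block diagonal, $\|C_{12}\|_2\le\Delta$. We first show that
\begin{equation}\label{eq:tilt}
\Lambda_k(C)-\Lambda_k(C_{11})\le16k\Delta^2/\lambda_k.
\end{equation}
By Weyl's inequality, both terms on the left are within $k\Delta$ of $\Lambda_k(Y)$. This proves~\eqref{eq:tilt} when $\lambda_k<8\Delta$.

Suppose $\lambda_k\ge8\Delta$, so that $\mu_k\ge7\lambda_k/8$. Put $\beta=\lambda_k/6$. The inequality $2y^TC_{12}z\le(\Delta^2/\beta)\|y\|^2+\beta\|z\|^2$ gives
\[
C\preceq\begin{pmatrix}C_{11}+(\Delta^2/\beta)I&0\\0&C_{22}+\beta I\end{pmatrix}.
\]
The eigenvalues of the lower block are at most $\mu_k/2+\Delta+\beta\le\mu_k-\Delta$, while the $k$th eigenvalue of $C_{11}$ is at least $\mu_k-\Delta$. So the top $k$ eigenvalues on the right come from the upper block, and~\eqref{eq:tilt} follows.

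Next let $N=X^T(\hat E-E)X$, and let $P_*$ project onto the top $k$ eigenvectors of $C_{11}$. Because $UU^T$ is optimal for $C_{11}+N$,
\[
\Lambda_k(C_{11})-\ip C{P_1}=\ip{C_{11}}{P_*-UU^T}\le\ip N{UU^T-P_*}\le2\min(k,r-k)\|N\|_2.
\]
The last step bounds $\|UU^T-P_*\|_*$ by the triangle inequality, applied either to the two projections or to their complements. By Lemma~\ref{lem:sub}, the right side is $O(\Delta\min(k,r-k)\sqrt{r/d})$ with probability at least $0.95$.

If $\lambda_k<8\Delta$, this is $O(k\Delta)=O(k\Delta^2/\lambda_k)$. Otherwise each $k<i\le r$ has $\lambda_i\ge\mu_k/2-\Delta\ge\lambda_k/4$, and so $r-k\le4\rho$. In both cases, adding~\eqref{eq:tilt} gives the lemma.
\end{proof}

\subsection{Probed FD}

The full algorithm maintains the Gaussian base sketch, the probes, and the FD sketch $(B,\Delta_0)$ of~\eqref{eq:fd}. The FD sketch guards against unlucky random choices.
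\begin{itemize}
\item For a unit vector $x$, return the point $f(x)$ of $[\|Bx\|^2,\|Bx\|^2+\Delta_0]$ closest to $f_0(x)$.
\item For a rank $k$, let $P_0$ project onto the top $k$ right singular vectors of $B$. Return $P=P_0$ if $\|BP_1\|_F^2+k\Delta_0<\|BP_0\|_F^2$, and $P=P_1$ otherwise.
\end{itemize}
Both queries take polynomial time and $O(d\ell)$ space, with $P$ returned as an orthonormal basis. The matrix $\hat E$ is never formed. The lemmas now combine into our main result.

\begin{theorem}\label{thm:main}
Let $2\le\ell<d$ and $e^{-\ell}\le\delta\le1/6$. Probed FD makes one pass, stores $O(d\ell)$ words, and takes $O(d\ell+d\log^4d+d\log d\log(1/\delta))$ amortized time per row. For every $A\in\R^{n\times d}$ and $1\le k<\ell$ with $T_k>0$, the following hold.
\begin{enumerate}
\item[(a)] With probability one, $\perr(P)\le1+k/(\ell-k)$, and $|f(x)-\|Ax\|^2|\le T_k/(\ell-k)$ for all unit $x$. The stored matrix $B$ satisfies~\eqref{eq:old} with $\alpha=1$.
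\item[(b)] With probability at least $9/10$,
\[
\perr(P)\le1+O\bigg(\frac{k\gamma}{\ell}+k\sqrt{\frac{\gamma}{d\ell}}\bigg),
\]
and, if $\ell\ge2k$, also $\perr(P)\le1+O(\Phi(\rho(A)))$.
\item[(c)] For each fixed unit $x$, with probability at least $1-\delta$,
\[
|f(x)-\|Ax\|^2|=O\bigg(\Gamma\sqrt{\frac{\log(1/\delta)}d}\bigg)
=O\bigg(\frac{T_k}{\ell-k}\sqrt{\frac{\log(1/\delta)}d}\bigg).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The resource bounds were established above, since $K\le p^3+L$.

By~\eqref{eq:fd}, the interval defining $f(x)$ contains $\|Ax\|^2$. So the error of $f$ is at most $\Delta_0$, and at most that of $f_0$. Also $\Lambda_k(C)\le\|BP_0\|_F^2+k\Delta_0$, which gives $\exc(P_0)\le k\Delta_0$. If $P_0$ is returned, then
\[
\|AP_1\|_F^2\le\|BP_1\|_F^2+k\Delta_0<\|BP_0\|_F^2\le\|AP_0\|_F^2.
\]
If $P_1$ is returned, then $\|AP_1\|_F^2\ge\|BP_0\|_F^2-k\Delta_0\ge\Lambda_k(C)-2k\Delta_0$. In either case $\exc(P)\le\min\{\exc(P_1),2k\Delta_0\}$. Since $2\Delta_0\le T_k/(\ell-k)$, part (a) follows.

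For (b), apply Lemmas~\ref{lem:base} and~\ref{lem:ritz} with $\Delta=25\Gamma$, and write $\rho=\rho(A)$. Substituting $\Gamma^2\le\gamma\lambda_kT_k/\ell$ and $\min(k,\rho)\sqrt{k+\rho}\le k\sqrt{2\rho}$ gives the first bound. If $\ell\ge2k$ and $\rho\le\ell$, substituting $\Gamma\le2T_k/\ell$ gives the second. If $\rho>\ell$, then $\Phi(\rho)\ge k/\ell$ and the second bound follows from (a).

Part (c) follows from Lemmas~\ref{lem:base} and~\ref{lem:dir} and from~\eqref{eq:decay}, because $6e^{-4\ell}\le\delta/2$.
\end{proof}

Let $k/d\le\eps\le1$, the range in which the FD bound $dk/\eps$ is at most $d^2$. The second term in (b) is the geometric mean of the first term and $k/d$. So $\perr\le1+\eps$ as soon as $\ell>k$ is a large enough multiple of $\gamma k/\eps$. By~\eqref{eq:decay}, it suffices to take
\[
\ell=O\big(k+\sqrt{k\rho(A)/\eps}\big).
\]
When $\rho(A)=O(k)$, the memory falls from $O(dk/\eps)$ to $O(dk/\sqrt\eps)$. For constant $\delta$, the error in (c) is also $O(\sigma_{\ell+1}^2/\sqrt\ell)$. By comparison, the exact rank-$\ell$ SVD errs by $\sigma_{\ell+1}^2$ along the next singular vector.

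\section{Adversarial Inputs and Lower Bounds}

In this section $d$ exceeds a large constant, $2\le\ell\le d/4$, and algorithms may use shared randomness free of charge. Each construction hides $\Omega(d\ell)$ random signs in the stream and then recovers much of them from the memory state.

We use a standard estimate. A uniformly random $a\times b$ sign matrix $S$ with $a\le b$ satisfies
\begin{equation}\label{eq:sign}
\Pr[\|S\|_2>10\sqrt b]\le9^{a+b}e^{-25b/2}\le10^{-3}.
\end{equation}
This is Hoeffding's inequality with a union bound over $1/4$-nets of the two unit spheres.

\begin{lemma}\label{lem:info}
Let $\xi_1,\dots,\xi_J$ be independent and uniform in $\{\pm1\}^q$, let $R$ be independent of them, and let $\mathcal S$ be a random string of $s$ bits. Let $\eta>0$. Suppose that for each $i$, a vector $y_i$ with $\|y_i\|\le1$ can be computed from $(\mathcal S,R)$ so that $\ip{\xi_i}{y_i}\ge\eta\sqrt q$ with probability at least $3/5$. Then $s=\Omega(\eta^2Jq)$.
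\end{lemma}
\begin{proof}
By independence, the mutual informations $I(\xi_i;\mathcal S,R)$ sum to at most $s$. If $\xi_i$ were independent of $(\mathcal S,R)$, the event would have probability at most $\beta=\min\{1/2,e^{-\eta^2q/2}\}$, by symmetry and Hoeffding's inequality. By data processing, $I(\xi_i;\mathcal S,R)$ is at least the binary relative entropy
\[
\mathrm{kl}(3/5\,\|\,\beta)\ge\max\{1/50,\ 0.3\eta^2q-\ln2\}=\Omega(\eta^2q).\qedhere
\]
\end{proof}

\subsection{Projection Error}

Fix $1\le k\le\ell$ and $\rho\ge2$. An algorithm is \emph{$\eps$-accurate} if it makes one pass and, on every input with $\rho(A)\le\rho$, returns a rank-$k$ projection with $\perr\le1+\eps$ with probability at least $2/3$. Below, $c>0$ is a sufficiently small absolute constant.

Let $D=d-\ell$, and let $G$ be an $\ell\times D$ matrix with entries $\pm1/\sqrt D$, uniformly random unless stated otherwise. Every stream begins with the rows of $[\,I\;\;G\,]$, whose covariance is
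\[
C_0=\begin{pmatrix}I&G\\G^T&G^TG\end{pmatrix}.
\]
This matrix has rank $\ell$ and trace $2\ell$. If $\|G\|_2\le10$, then $\|C_0\|_2\le101$.

\paragraph{Tilted directions.}
The first construction amplifies a few rows after they have passed. This idea is due to Woodruff~\cite{Woo}, and Price and Xun~\cite{PX} use it with a variable amplification for $k=1$.

\begin{lemma}\label{lem:lb1}
If $\eps\le k\bar\rho/(1616\ell^2)$, every $\eps$-accurate algorithm uses $\Omega(d\ell)$ bits.
\end{lemma}
\begin{proof}
Let $h=202\ell/\bar\rho\ge202$, and fix $\lfloor\ell/k\rfloor$ disjoint sets $\I\subseteq[\ell]$ of size $k$. To recover the rows $G_\I$, continue the stream with $\sqrt{h-1}\,e_i$ for $i\in\I$. The $\I\times\I$ block of $C$ becomes $hI$. Hence $\lambda_k\ge h$, $T_k\le2\ell$ and $\rho(A)\le\rho$. With probability at least $3/5$, both $\|G\|_2\le10$ and $\exc(P)\le2\eps\ell\le k/(4h)$. Assume this.

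The restriction of $C$ to $\I$ and the last $D$ coordinates dominates $\left(\begin{smallmatrix}hI&G_\I\\G_\I^T&0\end{smallmatrix}\right)$. Each singular value $\nu\le10$ of $G_\I$ gives this matrix an eigenvalue $(h+\sqrt{h^2+4\nu^2})/2\ge h+\nu^2/(2h)$. Since $\|G_\I\|_F^2=k$,
\[
\Lambda_k(C)\ge hk+k/(2h).
\]
Let $\theta=\sum_{i\notin\I}P_{ii}$, and let $Z$ be the block of $P$ in the position of $G_\I$. Then $\|Z\|_F^2\le\theta$. The principal block of $C$ outside $\I$ has norm at most $101\le h/2$, so
\[
\ip CP\le hk-h\theta/2+2\ip{G_\I}Z.
\]
Together these give $2\ip{G_\I}Z\ge h\theta/2+k/(4h)\ge\sqrt{k/2}\,\|Z\|_F$, and $Z\ne0$. Thus $\ip{\sqrt DG_\I}{Z/\|Z\|_F}\ge\sqrt{kD}/3$. Apply Lemma~\ref{lem:info} with $q=kD$, where $\mathcal S$ is the state after the first $\ell$ rows.
\end{proof}

\paragraph{Nearly tied directions.}
The next two constructions create a cluster of almost equal eigenvalues. Let $w=201$, let $\kappa\ge4w$ be a large absolute constant, and set
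\[
t=\lfloor\bar\rho/2\rfloor,\qquad a=\min(k,t),\qquad b=\max(k,t),\qquad h=\kappa\ell/t.
\]
Then $2t\le\bar\rho\le4t$, $b\le\ell$ and $h\ge8w$. The constant $c$ is chosen after $\kappa$.

\begin{lemma}\label{lem:tie}
Suppose $C=h\Pi+W$, where $\Pi$ is an orthogonal projection of rank $k+t$, $\|W\|_2\le w$, and $\tr((I-\Pi)W)\le w\ell$. Let $W_\Pi$ be the compression of $W$ to the range of $\Pi$. Then $\rho(A)\le\rho$, $T_k\le2\kappa\ell$, and every rank-$k$ projection satisfies
\[
\exc(P)\ge\Lambda_k(W_\Pi)-\ip{\Pi W\Pi}P-\frac{2w^2ab}{\kappa\ell}.
\]
\end{lemma}
\begin{proof}
Interlacing gives $\lambda_k\ge h-w\ge7h/8$ and $\Lambda_k(C)\ge hk+\Lambda_k(W_\Pi)$. Therefore $T_k\le w\ell+t(h+w)\le11th/8$, which proves the first two claims. With $\theta=\tr((I-\Pi)P)=\|(I-\Pi)P\|_F^2$, expanding $W$ in blocks gives
\[
\ip CP\le h(k-\theta)+\ip{\Pi W\Pi}P+2w\sqrt{k\theta}+w\theta
\le hk+\ip{\Pi W\Pi}P+2w^2k/h.
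\]
Finally, $k/h=ab/(\kappa\ell)$.
\end{proof}

\begin{lemma}\label{lem:lb2}
If the second term of $\Phi(\rho)$ is at least the first, every $c\,\Phi(\rho)$-accurate algorithm uses $\Omega(d\ell)$ bits.
\end{lemma}
\begin{proof}
Cover at least a quarter of $G$ with a grid of disjoint $a\times b$ blocks $G_{\I\J}$. We identify each column set $\J$ with the corresponding coordinates of $\R^d$, and write $G^\J$ for those $b$ columns of $G$. Call $\J$ \emph{good} if $\|G^\J\|_2^2\le100\ell/D$.

After $[\,I\;\;G\,]$, insert for each good $\J$ rows supported on $\J$ with covariance $(100\ell/D)I-(G^\J)^TG^\J$. Let $\mathcal S$ be the state at this point. The covariance so far has trace at most $102\ell$, and norm at most $201$ if $\|G\|_2\le10$.

To recover $G_{\I\J}$, continue with $\sqrt{h-1}\,e_i$ for $i\in\I$ and $\sqrt{h-100\ell/D}\,e_j$ for $j\in\J$. These rows do not depend on $G$. By~\eqref{eq:sign}, with probability at least $0.997$ we have $\|G\|_2\le10$, the set $\J$ is good, and $\|G_{\I\J}\|_2\le10\sqrt{b/D}$. Lemma~\ref{lem:tie} then applies to the coordinate projection $\Pi$ onto $\I\cup\J$, with
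\[
W_\Pi=\begin{pmatrix}0&G_{\I\J}\\G_{\I\J}^T&0\end{pmatrix},\qquad
\Lambda_k(W_\Pi)=\|G_{\I\J}\|_*\ge\frac{\|G_{\I\J}\|_F^2}{\|G_{\I\J}\|_2}\ge\tau:=\frac a{10}\sqrt{\frac bD}.
\]
The equality for $\Lambda_k$ holds because $k\in\{a,b\}$.

By hypothesis, both terms of $\ell\,\Phi(\rho)$ are at most $4a\sqrt{5b/d}\le90\tau$. In particular $ab/\ell\le90\tau$. So for large $\kappa$, the last term in Lemma~\ref{lem:tie} is at most $\tau/4$. For small $c$, a successful run has $\exc(P)\le2c\kappa\ell\,\Phi(\rho)\le\tau/4$. Hence with probability at least $3/5$ we have $2\ip{G_{\I\J}}{P_{\I\J}}\ge\tau/2$, that is,
\[
\ip{\sqrt DG_{\I\J}}{P_{\I\J}/\sqrt a}\ge\sqrt{ab}/40.
\]
Since $\|P_{\I\J}\|_F\le\sqrt a$, Lemma~\ref{lem:info} applies with $q=ab$.
\end{proof}

\paragraph{Deterministic algorithms.}
Against a deterministic algorithm, the tie can be placed exactly where information was lost.

\begin{lemma}\label{lem:lb3}
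If $\eps\le c\min(k,\bar\rho)/\ell$, every deterministic $\eps$-accurate algorithm uses more than $\ell D/10$ bits.
\end{lemma}
\begin{proof}
At least half of the $2^{\ell D}$ choices of $G$ have $\|G\|_2\le10$. A Hamming ball of radius $\ell D/4$ contains at most $2^{\ell D}e^{-\ell D/8}$ choices. So with $\ell D/10$ bits, two matrices $G,G'$ of norm at most $10$ reach the same state while differing in more than $\ell D/4$ entries.

Let $C_0,C_0'$ be their covariances and $M=(C_0-C_0')/2$. Then $\tr M=0$, $\|M\|_2\le51$ and $\|M\|_F^2\ge\ell/2$. There are at most $\ell$ positive eigenvalues of $M$, and they sum to $\|M\|_*/2\ge\ell/204$. Thus $\Lambda_a(M)\ge a/204$, and the bottom $t$ eigenvalues of $M$ are nonpositive.

Let $\Pi$ project onto the top $k$ and the bottom $t$ eigenvectors of $M$. Continue both streams with the same rows, of covariance $h\Pi-\Pi(C_0+C_0')\Pi/2\succeq0$. Both runs return the same $P$. Lemma~\ref{lem:tie} applies to them with $W_\Pi=M_\Pi$ and $W_\Pi=-M_\Pi$. When we add its two inequalities, the terms involving $P$ cancel. So the two excesses sum to at least
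\[
\Lambda_k(M_\Pi)+\Lambda_k(-M_\Pi)-4w^2a/\kappa.
\]
In dimension $k+t$, the sum of the top $k$ eigenvalues minus the sum of the bottom $k$ is unchanged when $k$ is replaced by $t$. The first two terms therefore equal $\Lambda_a(M_\Pi)+\Lambda_a(-M_\Pi)\ge a/204$. For large $\kappa$, one run has $\exc(P)\ge a/1000$, and hence $\perr\ge1+a/(2000\kappa\ell)$. As $a\ge\min(k,\bar\rho)/4$, this contradicts accuracy for small $c$.
\end{proof}

Using Lemma~\ref{lem:lb1} or Lemma~\ref{lem:lb2}, according to which term of $\Phi$ is larger, and then Lemma~\ref{lem:lb3}, we obtain the following.

\begin{theorem}\label{thm:proj}
There is an absolute constant $c>0$ such that, for large $d$, $\max(k,2)\le\ell\le d/4$ and $\rho\ge2$:
\begin{itemize}
\item every $c\,\Phi(\rho)$-accurate algorithm uses $\Omega(d\ell)$ bits;
\item every deterministic $(c\min(k,\rho)/\ell)$-accurate algorithm uses $\Omega(d\ell)$ bits.
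\end{itemize}
\end{theorem}

For example, take $\rho=2k$ and $\eps\ge k/d$ below a small constant. Up to the word size, the memory needed is $\Theta(dk/\sqrt\eps)$ with randomness and $\Theta(dk/\eps)$ without it. In particular, no choice of $\alpha$ and no other deterministic shrinking rule can match Theorem~\ref{thm:main}(b).

\subsection{Error Along a Fixed Direction}

The last construction works under any spectral envelope. It obtains the factor $\log(1/\delta)$ by trying every candidate value of a block of signs, as Jayram and Woodruff do~\cite{JW}.

\begin{theorem}\label{thm:dir}
Fix $\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge0$ with $\bar\Gamma^2=\frac1\ell\sum_{j>\ell}\bar\lambda_j^2>0$, and let $e^{-\ell}\le\delta\le1/6$. Suppose that for every $A$ with $\sigma_j^2\le\bar\lambda_j$ for all $j$, and for each unit $x$, a summary of $A$ estimates $\|Ax\|^2$ within $c\,\bar\Gamma\sqrt{\ln(1/\delta)/d}$ with probability at least $1-\delta$. Then the summary has $\Omega(d\ell)$ bits, even if it is computed offline.
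\end{theorem}
\begin{proof}
Let $n=\lfloor d/2\rfloor$ and $D=d-n$. For $i\in[\ell]$, let class $i$ be $\{i,i+\ell,\dots\}\cap[n]$, and let $\omega_i^2$ be the sum of $\bar\lambda_j^2$ over this class. By monotonicity and $\ell\le d/4$,
\[
\omega_i^2\ge\frac1\ell\sum_{j=\ell}^n\bar\lambda_j^2\ge\bar\Gamma^2/4.
\]
Let $\xi\in\{\pm1\}^{\ell\times D}$ be hidden random signs and $\pi\in\{\pm1\}^{n\times D}$ shared random signs. Put $G_{jv}=\pi_{jv}\xi_{iv}/\sqrt D$ for $j$ in class $i$. With $\Theta=\operatorname{diag}(\bar\lambda_1,\dots,\bar\lambda_n)$, let
\[
A=101^{-1/2}\,\Theta^{1/2}[\,I\;\;G\,].
\]
The signs of $G$ are uniform, so by~\eqref{eq:sign} the matrix $A$ obeys the envelope with probability at least $0.999$.

Let $u_{iv}\in\R^n$ have entries $\bar\Gamma\bar\lambda_j\pi_{jv}/(2\omega_i^2)$ on class $i$ and zero elsewhere. Then $\|u_{iv}\|\le1$ and $u_{iv}^T\Theta Ge_v=\bar\Gamma\xi_{iv}/(2\sqrt D)$. Set
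\[
q=\min\{\ell,\lfloor\log_2(1/(3\delta))\rfloor\}=\Omega(\ln(1/\delta)),
\]
and take $\lfloor\ell/q\rfloor$ disjoint blocks $\xi_{\I v}$ of length $q$ from each column $v$ of $\xi$. For $y\in\{\pm q^{-1/2}\}^\I$, the vector $x_y=(\sum_{i\in\I}y_iu_{iv},\,e_v)/\sqrt2$ has norm at most one, and
\[
\|Ax_y\|^2-\|Ax_{-y}\|^2=\frac{\bar\Gamma}{101\sqrt D}\ip{\xi_{\I v}}y.
\]
Query the directions of all $2^q$ vectors $x_y$. All answers are accurate with probability at least $0.999-2^q\delta\ge3/5$. For small $c$, they then determine every $\ip{\xi_{\I v}}y$ within $\sqrt q/4$. The $y$ with the largest estimate has $\ip{\xi_{\I v}}y\ge\sqrt q/2$, and Lemma~\ref{lem:info} finishes the proof.
\end{proof}

Every matrix under the envelope has $\Gamma\le\bar\Gamma$, so Theorem~\ref{thm:main}(c) matches this bound.

\appendix

\section{Error Bounds for the Gaussian Base Sketch}\label{app:base}

We use standard facts about a standard Gaussian matrix $G$; see~\cite[Section 10]{HMT} and its references.
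\begin{itemize}
\item If $G$ is $a\times b$ with $a\ge b$, then $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-z$ except with probability $e^{-z^2/2}$.
\item For fixed $S,R$, we have $\E\|SGR\|_F\le\|S\|_F\|R\|_F$ and $\E\|SGR\|_2\le\|S\|_2\|R\|_F+\|S\|_F\|R\|_2$.
\item Each of these two norms exceeds its mean by more than $z\|S\|_2\|R\|_2$ with probability at most $e^{-z^2/2}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Define the unitarily invariant norm $\mix R=\max\{\|R\|_2,\|R\|_F/\sqrt\ell\}$. Suppose $V$ has $q\ge\ell$ orthonormal columns, $V^TR=0$, and $G$ is a $16q\times d$ standard Gaussian matrix. We claim that with probability at least $1-3e^{-2q}$,
\begin{equation}\label{eq:gauss}
\mix{(GV)^\dagger GR}\le4\mix R.
\end{equation}
Take $z=2\sqrt q$ throughout. By the first fact, $S=(GV)^\dagger$ has $\|S\|_2\le q^{-1/2}$ and $\|S\|_F\le1$. Since $GR$ is independent of $GV$, the other two facts give $\|SGR\|_F\le3\|R\|_F$ and $\|SGR\|_2\le\|R\|_F/\sqrt q+3\|R\|_2$. This proves~\eqref{eq:gauss}.

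Now let $V$ hold the top $2\ell$ eigenvectors of $C$, and let $R=C-CVV^T$. As $\lambda_{2\ell+1}\le\Gamma$, we have $\mix R\le\Gamma$. The matrix
\[
C\Omega(V^T\Omega)^\dagger V^T=C-R+R\Omega(V^T\Omega)^\dagger V^T
\]
has its columns in the range of $Q$. By~\eqref{eq:gauss} with $G=\Omega^T$, it is within $5\Gamma$ of $C$ in the mixed norm. Hence $R'=(I-QQ^T)C$ satisfies $\mix{R'}\le5\Gamma$. Next,
\[
C-Q(\Psi Q)^\dagger\Psi C=R'-Q(\Psi Q)^\dagger\Psi R'.
\]
Applying~\eqref{eq:gauss} to $Q$, $R'$ and $\Psi$ bounds the mixed norm of this matrix by $25\Gamma$. Symmetrizing does not increase the norm, and it leaves $Y$ with rank at most $64\ell$. The two applications fail with total probability at most $6e^{-4\ell}$.
\end{proof}

\section{Error Bounds for Probes on a Subspace}\label{app:sub}

We use two published results.

\emph{Matrix Chernoff}~\cite[Theorem 1.1]{Tro}. Let $S_i$ be independent positive semidefinite $q\times q$ matrices with $\|S_i\|_2\le R$ and $\|\sum_i\E S_i\|_2\le\mu$. Then $\Pr[\|\sum_iS_i\|_2\ge2e\mu]\le q\,2^{-2e\mu/R}$.

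\emph{Norm universality}~\cite[Section 2.2.1]{BvH}. Let $N=\sum_jZ_j$ be a sum of independent centered symmetric $r\times r$ matrices, with $r\ge2$ and $\|Z_j\|_2\le R$. Let $\mathcal G$ be the centered Gaussian matrix whose entries have the same covariance as those of $N$. Put $\sigma^2=\|\E N^2\|_2$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}\E|\ip x{Ny}|^2$. Then
\[
\E\|N\|_2\le\E\|\mathcal G\|_2+O\big(\sigma_*\log^{1/2}r+R^{1/3}\sigma^{2/3}\log^{2/3}r+R\log r\big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $F=\|E\|_F$, which we may assume is positive, and let $N=X^T(\hat E-E)X$. We first fix suitable signs, and then use the randomness of the index pairs.

\emph{The probes are bounded.} Khintchine's and Minkowski's inequalities give $(\E\|Mg\|^p)^{1/p}\le\sqrt p\,\|M\|_F$ for a random sign vector $g$. As $p$ is even, $p$-wise independence suffices. Applying this twice gives $(\E|g_u^TEg'_v|^p)^{1/p}\le pF$. Call a group \emph{regular} if, for all $u,v$,
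\[
|g_u^TEg'_v|\le2pF,\qquad\|X^Tg_u\|\le2\sqrt{pr},\qquad\|X^Tg'_v\|\le2\sqrt{pr}.
\]
By Markov's inequality, each condition fails with probability at most $2^{-p}=\bar d^{-4}$. So all groups are regular except with probability $3K/\bar d^2=O(1/d)$.

\emph{Their covariance is bounded.} For group $i$, let $\Sigma_i$ be the $r^2\times r^2$ positive semidefinite matrix of the quadratic form
\[
M\mapsto\E_{u,v}\big[(g_u^TEg'_v)^2(g_u^TXMX^Tg'_v)^2\big],\qquad M\in\R^{r\times r}.
\]
It depends only on the signs of that group. By~\eqref{eq:var}, $\E\Sigma_i\preceq9F^2I$. If the group is regular, then~\eqref{eq:mean} gives $\Sigma_i\preceq4p^2F^2I$. Apply matrix Chernoff to the matrices $\Sigma_i\mathbf 1[\text{group $i$ is regular}]$, with $\mu=9KF^2$. Since $K\ge p^3$, the failure probability is at most $r^22^{-12p}$. Thus, except with probability $O(1/d)$, all groups are regular and
\[
\frac1K\sum_i\Sigma_i\preceq49F^2I.
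\]
Fix signs with these properties.

\emph{The sum over probes.} By~\eqref{eq:mean}, $N$ is now a sum of $m$ independent centered symmetric matrices. By regularity, each has norm at most $R=16p^2rF/m$. The groups have equally many probes, so for every $M$,
\[
\E\ip MN^2\le s^2\|M\|_F^2,\qquad s=7F/\sqrt m.
\]
It follows that $\sigma_*\le s$ and $\sigma^2=\sup_{\|x\|=1}\sum_i\E(e_i^TNx)^2\le rs^2$. For unit $x$, the Gaussian variable $x^T\mathcal Gx$ has variance at most $s^2$. A $1/4$-net of size $9^r$ therefore gives $\E\|\mathcal G\|_2=O(s\sqrt r)$. Finally, $r\le64\ell$ and $m\ge d\ell$ imply
\[
\frac R{s\sqrt r}=O\big(p^2\sqrt{r/m}\big)=O\Big(\frac{\log^2d}{\sqrt d}\Big).
\]
Every term in the universality bound is thus $O(s\sqrt r)$, and so $\E\|N\|_2=O(s\sqrt r)$. For $r=1$, the same bound follows directly from the variance. Property 3 gives $s\le7\Delta/\sqrt d$, and Markov's inequality completes the proof.
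\end{proof}

\end{document}
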